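# Streaming team formation with congestion costs: tight one-pass bounds for every fixed degree and tight multi-pass bounds for degree two

Claude

*Autonomous unpublished manuscript*

**Keywords:** DR-submodular function; Integer lattice; Team formation; Streaming algorithm; Nonlinear cost; Space lower bound

## Abstract

Team formation is commonly modeled as maximizing a monotone DR-submodular gain minus a linear cost on an integer lattice, under a knapsack budget $K$. This paper treats congestion costs, in which members load shared resources and each resource charges a power of its load, of bounded integer degree. We determine the best trade-off between gain and cost that a small-memory streaming algorithm can guarantee in three settings: one pass with any degree, any fixed number of passes with degree at most two, and the limit of many passes with any degree. For example, with a quadratic cost and any $0<s\le 1$, one pass earns $s/(1+s)$ times the gain minus $4s^2+s$ times the cost of every feasible team, up to arbitrarily small errors in the coefficients.

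The algorithms are deterministic and need integer weights of at most $(1-s)K+1$, a condition that unit weights always meet. For fixed parameters, they store a number of candidates polynomial in $K$; their running time is not restricted. Doing better in $p$ passes over $n$ candidates requires $\Omega(n^{1/p})$ bits, even for randomized algorithms on explicit coverage instances with unit weights. We also obtain true approximation ratios for the profit. For a purely quadratic cost and weights at most $K/2$, the optimal one-pass ratio against teams in which no member supplies more than an $\eta$ share of any load tends to $3-2\sqrt2$ as $\eta\to0$.

## 1. Introduction

Online labor markets present more candidates than an organization can keep on file, so teams must be chosen from a stream. The benefit of a team shows diminishing returns. Its cost often shows the opposite behavior, because members share supervisors, meetings and equipment. If every two members attached to the same project must coordinate, the overhead of that project grows quadratically with its staff.

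Most of the theory assumes a linear cost. Sviridenko et al. (2017) and Feldman (2021) gave offline algorithms that earn essentially a $1-1/e$ fraction of the gain of the best solution, minus its cost. In one pass under a cardinality constraint, Nikolakaki et al. (2021) and Kazemi et al. (2021) obtained the fraction $(3-\sqrt5)/2$. Tan et al. (2026) state this guarantee for a knapsack constraint on the integer lattice, and they name nonlinear costs as an open direction.

Without costs, the optimal one-pass ratio is $1/2$ under a cardinality constraint (Badanidiyuru et al., 2014; Feldman et al., 2023) and under a knapsack constraint (Hajiaghayi et al., 2026). For $p$ passes and a cardinality constraint, Norouzi-Fard et al. (2018) obtained $1-(1+1/p)^{-p}$. Hajiaghayi et al. (2026) proved a bound of $1-1/e-\Omega(1/p)$ for algorithms with small memory and polynomially many queries.

Convex costs have been studied in other models. Huang and Kim (2019) treated online allocation with production costs. For online load balancing with squared loads, Caragiannis (2008) gave a randomized 5-competitive algorithm. Borst and Kashaev (2025) showed that 5 is optimal for independent rounding, that correlated rounding beats it, and that 4 is optimal for fractional assignments. Offline, Makarychev and Sviridenko (2018) bounded the loss from rounding polynomial costs by moments of the Poisson distribution. These results do not determine what a streaming algorithm can do, since it may keep many alternatives and decide at the end.

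We study the problem

$$\max\ u(x)-v(x)\quad\text{s.t.}\quad x\in\mathbb N^E,\ \ x\le b,\ \ \omega^Tx\le K, \tag{1}$$

where $u$ is normalized, monotone and DR-submodular, and

$$v(x)=\sum_j (a_j^Tx)^{q_j},\qquad a_j\in\mathbb R_+^E,\quad q_j\in\{1,\dots,d\}.$$

Here $j$ ranges over any finite set of resources, and $a_j(e)$ is the load that one unit of candidate $e$ puts on resource $j$. Let $v_q$ be the part of $v$ of degree $q$. A feasible vector is a *team*, and $u-v$ is its *profit*.

A team $o$ is *$\eta$-spread* if $a_j(e)\le\eta\,a_j^To$ whenever $o(e)>0$ and $q_j\ge2$. Every team is 1-spread, so $\eta=1$ imposes no restriction. We seek a team $x$ such that

$$u(x)-v(x)\ \ge\ (\alpha-\varepsilon)u(o)-\sum_{q=1}^d(\beta_q+\varepsilon)v_q(o)\quad\text{for every $\eta$-spread team }o. \tag{2}$$

The contributions are as follows.

1. **Algorithms (Theorem 1).** Fix $d$, $\eta$, $\varepsilon$ and $0<s\le1$, and let the weights be integers of at most $(1-s)K+1$. We achieve (2) with the coefficients in Table 1. The number of stored candidates is polynomial in $K$ and is independent of the stream length and the number of resources. No bound on running time is claimed.

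2. **Matching lower bounds (Theorem 2).** When $1/\eta$ is an integer, the trade-off in each row of Table 1 is optimal. Beating it in $p$ passes requires $\Omega(n^{1/p})$ bits. This holds for randomized algorithms with unlimited computation, on explicit instances with unit weights and $O(\log n)$ skills and resources.

3. **Approximation of the profit (Corollary 1).** For a cost of a single degree $q\ge2$, weights at most $K/2$ and an integer $1/\eta\ge2$, we find the optimal one-pass ratio against the most profitable $\eta$-spread team. It is a positive constant.

**Table 1.** The optimal trade-offs. In the second row, $\sigma_1,\dots,\sigma_p\ge0$ have sum $s$. General formulas are in Section 2.

| Passes | Degree | $\alpha$ | $\beta_1,\ \beta_2,\ \beta_3,\dots$ |
|---|---|---|---|
| one | any | $s/(1+s)$ | $s,\quad 4s^2+\eta s,\quad 27s^3+\frac{27}{2}\eta s^2+\eta^2s,\ \dots$ |
| $p$ | at most 2 | $1-\prod_r(1+\sigma_r)^{-1}$ | $s,\quad Z(\sigma)+\eta s$ |
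| large constant | any | $1-e^{-s}$ | $s,\quad s^2+\eta s,\quad s^3+3\eta s^2+\eta^2s,\ \dots$ |

For example, at $s=1$ the pair $(\alpha,\beta_2)$ is $(1/2,\,4+\eta)$ in one pass. It is $(11/20,\,64/27+\eta)$ in two passes with $\sigma=(1/3,2/3)$, and $(1-1/e,\,1+\eta)$ in the limit.

Several tools are borrowed. Pricing by a potential function follows the online work cited above, and a threshold proportional to a backlog is familiar from queueing control (Neely, 2010). Guessing the scale of the optimum follows Badanidiyuru et al. (2014), and the rounding is pipage rounding (Ageev and Sviridenko, 2004; Calinescu et al., 2011). In the lower bound, the shrinking regions extend the coverage construction of Feldman et al. (2023), and the load profiles are the extremal functions of Hardy's inequality. The round elimination follows Alon et al. (2015) and Assadi and Khanna (2018).

## 2. Preliminaries

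Write $[k]=\{1,\dots,k\}$ and $t^+=\max\{t,0\}$. Let $\chi_e$ be the unit vector of $e$, and put $f(x|y)=f(x+y)-f(y)$. A function $f$ on $\mathbb N^E$ is *DR-submodular* if every $f(\chi_e|y)$ is nonincreasing in $y$. Such a function, monotone or not, satisfies

$$f(x|y)\le\sum_e x(e)f(\chi_e|y). \tag{3}$$

We extend $u$ beyond the box by $u(x)=u(x\wedge b)$, which preserves monotonicity and DR-submodularity. A convex function of a nonnegative linear form has nondecreasing marginals, so $-v$ is DR-submodular. The budget $K$ is an integer, $\omega(e)\in[K]$ and $b(e)\ge1$.

**Model.** The candidates arrive in an adversarial order, the same in each pass. Each comes with its name, $b(e)$, $\omega(e)$ and its loads. Our algorithms use exact arithmetic and evaluate $u$ only on the stored candidates and the current one. In a *coverage instance*, each candidate also lists its skills, and $u(x)$ is the fraction of all skills present in $x$.

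For the lower bounds, an algorithm with $M$ bits is any randomized procedure whose state between arrivals has $M$ bits. It must name the members of a team from its final state.

**Coefficients.** For *rates* $\sigma\in\mathbb R_+^p$, put

$$|\sigma|=\sum_r\sigma_r,\qquad s_r=\sum_{i\ge r}\sigma_i,\qquad w_r=\sigma_rs_r,\qquad \alpha(\sigma)=1-\prod_r(1+\sigma_r)^{-1}.$$

The function $\alpha$ is concave, because the product is log-convex, and $\alpha(\sigma)\le|\sigma|$. Let $\mathcal P_q$ be the set of partitions of $[q]$ into nonempty blocks. Define

$$\beta^{(1)}_q(s)=\sum_{\pi\in\mathcal P_q}\prod_{B\in\pi}\eta^{|B|-1}\frac{qs}{|B|},\qquad \beta^{(\infty)}_q(s)=\sum_{\pi\in\mathcal P_q}\prod_{B\in\pi}\eta^{|B|-1}s,$$

$$Z(\sigma)=\max_{t\in[0,1]^p}\ \sum_{r=1}^p2(1+t_r)w_r\prod_{i>r}(1-t_i^2). \tag{4}$$

All these functions are continuous. Maximizing over $t_1,t_2,\dots$ in turn gives $Z(\sigma)=Z_p$, where $Z_0=0$ and

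$$Z_r=\max_{0\le t\le1}\{(1-t^2)Z_{r-1}+2(1+t)w_r\}.$$

This maximum is $4w_r$ if $Z_{r-1}\le w_r$, and $(Z_{r-1}+w_r)^2/Z_{r-1}$ otherwise. For positive rates we therefore have

$$\sqrt{Z_r}=k_r+w_r/k_r,\qquad k_r=\sqrt{\max\{Z_{r-1},w_r\}}. \tag{5}$$

## 3. Maximizing the difference between a DR-submodular function and a congestion cost

The algorithm collects *tickets*. A ticket for $e$ stands for one unit of $e$, hired independently with a small probability $\delta$. For a ticket vector $z\in\mathbb N^E$, let $R(z)$ be the random vector of hired units.

We first show how one pass can balance the tickets it takes against the marginal values of an unknown team. We then choose the function whose marginals are balanced.

Let $0<\zeta\le1$, $V>0$ and $J=\lceil20/\zeta^3\rceil$, and let $m\ge J$ be an integer. Put

$$W=mK,\qquad \Delta=W/J\ge K,\qquad \mu=\frac{\zeta V}{5\Delta W}.$$

A *schedule* is a nondecreasing sequence $\psi_1,\dots,\psi_T$ in $\{0,\dots,J\}$ with $0\le T\le2W$. There are at most $(2W+1)^{J+1}$ schedules.

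> **Algorithm 1. One pass with a schedule**
>
> Input: a function $g$, the parameters $m,\zeta,V$, and a schedule $\psi_1,\dots,\psi_T$.
>
> 1. Set $z\leftarrow0$ and $i\leftarrow1$.
> 2. For each arriving $e$: while $i\le T$ and $g(\chi_e|z)>\mu(\omega^Tz-\psi_i\Delta)^+\omega(e)$, set $z\leftarrow z+\chi_e$ and $i\leftarrow i+1$.
> 3. Return $z$.

**Lemma 1:** Let $g$ be DR-submodular with $g(0)=0$ and $g\le V$. For every $o\in\mathbb N^E$ with $\omega^To\le K$, some schedule yields a vector $z$ with

$$\omega^Tz\le(1+\zeta)mK,\qquad g(z)-m\sum_eo(e)g(\chi_e|z)\ge-\zeta V.$$

**Proof:** We build the schedule with knowledge of $o$. List $m\,o(e)$ *claims* for each $e$, in stream order, each of weight $\omega(e)$. Let $P\le W$ be the weight of the claims settled so far. Put $A=\omega^Tz$ and

$$\tau=\mu\bigl(A-\Delta\lfloor P/\Delta\rfloor\bigr)^+.$$

Start with $z=0$ at the first candidate. While an unsettled claim remains, let $c$ be the candidate of the first one, and do the following.

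- If $g(\chi_c|z)\le\tau\omega(c)$, settle that claim without moving in the stream.
- Otherwise, append $\lfloor P/\Delta\rfloor$ to the schedule. Move to the first candidate $e$, at or after the current position, with $g(\chi_e|z)>\tau\omega(e)$, and take one ticket for it.

The position never passes the candidate of the first unsettled claim, because in the second case $c$ itself passes the test. The tickets taken are exactly those that Algorithm 1 takes with this schedule.

Let $\ell=A-P$ and $\Omega=\mu(\ell^+)^2/2$. We have $\mu\ell^+\le\tau\le\mu(\ell^++\Delta)$. Taking a ticket of weight $w\le\Delta$ raises $\Omega$ by at most

$$\mu w(\ell+w)^+\le\tau w+\mu\Delta w.$$

Settling a claim of weight $w$ lowers $\Omega$ by at least

$$\mu w(\ell-w)^+\ge\tau w-2\mu\Delta w.$$

The quantities $\tau w$ for the tickets sum to at most $g(z)$. Hence, at all times,

$$\Omega+\sum_{\text{settled claims}}\tau w\ \le\ g(z)+\mu\Delta(A+2P). \tag{6}$$

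If $A\le3W$, the last term is at most $\zeta V$. Then $\Omega\le2V$, so $(\ell^+)^2\le20W^2/(J\zeta)\le\zeta^2W^2$ and $A\le(1+\zeta)W$. One ticket adds at most $W$ to $A$, so by induction these bounds always hold. In particular, the process ends with at most $2W$ tickets.

By DR-submodularity, each settled claim of a candidate $c$ has $\tau w\ge g(\chi_c|z)$ for the final $z$. The second assertion now follows from (6) and $\Omega\ge0$. ∎

We next choose the prices. For $Y\in\mathbb R_+^p$, write $S_r=Y_1+\dots+Y_r$. A *price system* with exponent $\kappa\ge1$ and factor $\theta>0$ consists of functions $\phi_r(Y_1,\dots,Y_r)$, $r\in[p]$, with three properties:

- Each $\phi_r$ is homogeneous of degree $\kappa$ and vanishes at $Y_r=0$.
- Each $\phi_r$ is nondecreasing and convex in $Y_r$, and its partial derivative $\phi_r'$ in $Y_r$ is continuous on $\mathbb R_+^r$.
- For all $Y\in\mathbb R_+^p$ and $X\ge0$,

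$$S_p^\kappa\le\theta^\kappa X^\kappa+\sum_r\bigl(\phi_r-\sigma_rX\phi_r'\bigr). \tag{7}$$

**Lemma 2:** For positive rates $\sigma$, there are price systems with the following factors.

(a) For $\kappa=1$, the factor is $|\sigma|$.

(b) For $\kappa>1$ and equal rates, the factor is $|\sigma|c_p(\kappa)$, where $c_1(\kappa)=\kappa$ and $\limsup_{p\to\infty}c_p(\kappa)\le1$.

(c) For $\kappa=2$, the factor is $\sqrt{Z(\sigma)}$.

**Proof:** (a) Take $\phi_r=Y_r$.

(b) Put $\lambda_r=\prod_{i=r}^p(1+(\kappa-1)/i)$ and $\lambda_{p+1}=1$, and take $\phi_r=\lambda_r(S_r^\kappa-S_{r-1}^\kappa)$. Then

$$\sum_r\phi_r-S_p^\kappa=\sum_r(\lambda_r-\lambda_{r+1})S_r^\kappa,\qquad \lambda_r-\lambda_{r+1}=\frac{(\kappa-1)\lambda_r}{r+\kappa-1}.$$

Apply Young's inequality $\kappa aS_r^{\kappa-1}\le(\kappa-1)S_r^\kappa+a^\kappa$ with $a=(r+\kappa-1)|\sigma|X/p$. Multiplying by $\lambda_r/(r+\kappa-1)$ and summing gives (7) with

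$$c_p(\kappa)^\kappa=p^{-\kappa}\sum_r\lambda_r(r+\kappa-1)^{\kappa-1}.$$

For $p=1$ this equals $\kappa^\kappa$. In general $\lambda_r\le(e^{1/r}p/r)^{\kappa-1}$. Hence $c_p(\kappa)^\kappa$ is at most the average over $r\le p$ of $(e^{1/r}(r+\kappa-1)/r)^{\kappa-1}$, which tends to 1.

(c) Let $\theta=\sqrt{Z_p}$ and $\nu_r=s_r/k_r$, with $k_r$ from (5). Then $\sigma_r\nu_r=\sqrt{Z_r}-k_r$. Since $k_{r+1}\ge\sqrt{Z_r}$, telescoping gives $\sum_{r\ge i}\sigma_r\nu_r\le\theta-k_i$. Put

$$T_r=\sum_{i\le r}\nu_iY_i,\qquad \phi_r=S_r^2+T_r^2-S_{r-1}^2-T_{r-1}^2.$$

Then

$$\sum_r\sigma_r\phi_r'=2\sum_iY_i\Bigl(s_i+\nu_i\sum_{r\ge i}\sigma_r\nu_r\Bigr)\le2\theta T_p.$$

So the right side of (7) is at least $S_p^2+(T_p-\theta X)^2$. ∎

Let $z_r$ denote the tickets of pass $r$. Put $y_r=z_1+\dots+z_r$ and $m_r=\sigma_r/\delta$. For a fixed team $o$, define the *balance* of a function $f$ in pass $r$ by

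$$\mathrm{bal}_r(f)=f(z_r)-m_r\sum_eo(e)f(\chi_e|z_r).$$

It is linear in $f$.

**Lemma 3:** For each exponent $\kappa=q/i$ with $1\le i\le q\le d$, fix a price system with factor $\theta(\kappa)$, using Lemma 2(a) for $\kappa=1$. Put

$$\beta_q=\sum_{\pi\in\mathcal P_q}\prod_{B\in\pi}\eta^{|B|-1}\theta(q/|B|).$$

For every $\varepsilon>0$ and all sufficiently small $\delta$, there are functions $\Phi_r:\mathbb N^E\to\mathbb R_+$, with $\Phi_r$ depending on $z_1,\dots,z_{r-1}$ but not on $o$, such that:

- $\Phi_r(0)=0$, and $-\Phi_r$ is DR-submodular;
- $\Phi_1(\chi_e)\ge\delta v(\chi_e)$ for every $e$;
- for all $z_1,\dots,z_p$ and every $\eta$-spread $o$,

$$\mathbb E\,v(R(y_p))\le\sum_q(\beta_q+\varepsilon)v_q(o)+\sum_r\mathrm{bal}_r(\Phi_r). \tag{8}$$

The required bound on $\delta$ does not depend on the instance.

**Proof:** In (7), replace $X\phi_r'$ by $\delta^{-1}(\phi_r(\dots,Y_r+\delta X)-\phi_r(\dots,Y_r))$. By homogeneity and the uniform continuity of $\phi_r'$ on compact sets, the error is $o(1)(X^\kappa+S_p^\kappa)$ as $\delta\to0$, uniformly in $X$ and $Y$. Move the term in $S_p^\kappa$ to the left and divide. After scaling the $\phi_r$ by a common factor of at least 1, we obtain

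$$S_p^\kappa\le(1+o(1))\theta(\kappa)^\kappa X^\kappa+\sum_r\Bigl[\phi_r-m_r\bigl(\phi_r(\dots,Y_r+\delta X)-\phi_r\bigr)\Bigr]. \tag{9}$$

Fix a resource $j$ of degree $q$. For $i\in[q]$ put

$$Y_r^{j,i}=\delta\sum_ea_j(e)^iz_r(e),\qquad S^{j,i}=\sum_rY_r^{j,i},\qquad X^{j,i}=\sum_ea_j(e)^io(e).$$

Expand the $q$-th power of the random load, and group the terms according to which of the $q$ tickets coincide. Dropping the requirement that different blocks use different tickets gives

$$\mathbb E\bigl(a_j^TR(y_p)\bigr)^q\le\sum_{\pi\in\mathcal P_q}\prod_{B\in\pi}S^{j,|B|}.$$

Let $h_{q,i}=\eta^{i-1}\theta(q/i)$. The weighted AM–GM inequality gives

$$\prod_{B\in\pi}\frac{S^{j,|B|}}{h_{q,|B|}}\le\sum_{B\in\pi}\frac{|B|}{q}\Bigl(\frac{S^{j,|B|}}{h_{q,|B|}}\Bigr)^{q/|B|}.$$

Multiply by $\prod_Bh_{q,|B|}$ and sum over $\pi$. This yields constants $c_{q,i}\ge0$, with $\sum_ic_{q,i}=\beta_q$ and $c_{q,q}=h_{q,q}$, such that

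$$\mathbb E\bigl(a_j^TR(y_p)\bigr)^q\le\sum_{i=1}^qc_{q,i}\bigl(S^{j,i}/h_{q,i}\bigr)^{q/i}. \tag{10}$$

Let $\phi_r^{(\kappa)}$ be the scaled functions of exponent $\kappa$. Define

$$\Phi_r(z)=\sum_j\sum_{i=1}^{q_j}c_{q_j,i}\,h_{q_j,i}^{-q_j/i}\ \phi_r^{(q_j/i)}\Bigl(Y_1^{j,i},\dots,Y_{r-1}^{j,i},\ \delta\sum_ea_j(e)^iz(e)\Bigr).$$

Each term is a nonnegative convex function of a nonnegative linear form and vanishes at $z=0$. This gives the first property. The terms with $i=q_j$ give the second.

For the third, apply (9) with $X=X^{j,i}$ to each term of (10). Since $o$ is $\eta$-spread, $X^{j,i}\le\eta^{i-1}(a_j^To)^i$, and so

$$\bigl(\theta(q/i)X^{j,i}/h_{q,i}\bigr)^{q/i}\le(a_j^To)^q.$$

Summing over $i$ and $j$ gives (8) with $\Phi_r(z_r)-m_r\Phi_r(o|z_r)$ in place of $\mathrm{bal}_r(\Phi_r)$. By (3) applied to $-\Phi_r$, this expression is at most $\mathrm{bal}_r(\Phi_r)$. ∎

For a guess $V$ of the gain of $o$, define

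$$F(y)=\mathbb E\min\{u(R(y)),V\},\qquad \ell_r=\prod_{i\ge r}(1+\sigma_i)^{-1},\qquad g_r(z)=\ell_rF(z|y_{r-1})-\Phi_r(z).$$

Truncating $u$ at $V$ preserves monotonicity and DR-submodularity, and $F$ inherits both. Thus $g_r$ is DR-submodular, $g_r(0)=0$ and $g_r\le V$. Evaluating $g_r$ requires only the stored candidates and the current one.

> **Algorithm 2. Streaming algorithm with congestion costs**
>
> Input: the rates $\sigma$, the price systems, and $\eta,\delta,\zeta$.
>
> 1. In the first pass, maintain the largest value $\Gamma$ of $(u(\chi_e)-v(\chi_e))^+$ seen so far, including the current candidate. Store a candidate attaining it.
> 2. Keep one copy of Step 3 for each $V\in[\Gamma,K\Gamma/\zeta]$ that is an integer power of 2. Start a copy when $V$ enters this interval, and discard it when $V$ leaves.
> 3. For every $p$-tuple of schedules, in parallel: in pass $r$, compute $z_r$ by Algorithm 1 with $g_r$, $m_r$ and the $r$-th schedule.
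> 4. Return the most profitable team supported on the stored candidates.

**Theorem 1:** Fix $d$, $\eta\in(0,1]$, $s\in(0,1]$ and $\varepsilon>0$. Suppose that $\omega(e)\le(1-s)K+1$ for all $e$. With suitable parameters, Algorithm 2 returns a team satisfying (2) in each of the following cases.

(a) With one pass: $\alpha=s/(1+s)$ and $\beta_q=\beta_q^{(1)}(s)$.

(b) With $p$ passes, if $d\le2$: $\alpha=\alpha(\sigma)$, $\beta_1=s$ and $\beta_2=Z(\sigma)+\eta s$, for any fixed $\sigma\in\mathbb R_+^p$ with $|\sigma|=s$.

(c) With a sufficiently large constant number of passes: $\alpha=1-e^{-s}$ and $\beta_q=\beta_q^{(\infty)}(s)$.

The algorithm stores $O(K^c)$ candidates and counters, where the constants depend only on the fixed parameters.

**Proof:** *Parameters.* Use Lemma 2(a,b) with equal rates in cases (a) and (c), and Lemma 2(a,c) in case (b). The coefficients of Lemma 3 then give those claimed, with $p$ large in case (c). By continuity, and after decreasing $\varepsilon$, it suffices to prove (2) for positive rational rates with $|\sigma|<s$, with $\alpha=\alpha(\sigma)$ and with $\beta_q$ from Lemma 3.

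Choose $\zeta\le1$ with $(1+\zeta)|\sigma|\le s$ and $2(p+1)\zeta\le\varepsilon$. Then choose $\delta$ so that Lemma 3 applies and every $m_r$ is an integer of size at least $J$. There are $O(\log(K+1))$ values of $V$ and $K^{O(1)}$ tuples of schedules, and each run holds $O(K)$ tickets. This proves the memory bound.

*The scale.* Fix an $\eta$-spread team $o$, and let $\Gamma$ have its final value. If $u(o)\le\Gamma$, the best singleton or the empty team satisfies (2).

The one-block partition shows that $\beta_q\ge\eta^{q-1}|\sigma|\ge\eta^{q-1}\alpha$. Also $\sum_eo(e)v_q(\chi_e)\le\eta^{q-1}v_q(o)$. Therefore

$$\alpha u(o)-\sum_q\beta_qv_q(o)\le\alpha\sum_eo(e)\bigl(u(\chi_e)-v(\chi_e)\bigr)\le K\Gamma.$$

If $\varepsilon u(o)\ge K\Gamma$, the empty team satisfies (2). In the remaining case, the power of two $V\in[u(o),2u(o))$ lies in $[\Gamma,K\Gamma/\zeta]$. Its copy is started and is never discarded.

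*The balances.* A candidate that arrived before this copy started has

$$g_1(\chi_e|z_1)\le g_1(\chi_e)\le\delta\bigl(u(\chi_e)-v(\chi_e)\bigr)\le\delta\zeta V/K.$$

Such candidates lower $\mathrm{bal}_1(g_1)$ by at most $\zeta V$. Apply Lemma 1 to the rest of $o$ in the first pass, and to all of $o$ in each later pass. Some tuple of schedules then satisfies

$$\delta\,\omega^Ty_p\le sK,\qquad \sum_r\mathrm{bal}_r(g_r)\ge-(p+1)\zeta V\ge-\varepsilon u(o). \tag{11}$$

*The gain.* Put $D_r=u(o)-F(y_r)$. Apply (3) to $\min\{u,V\}$ at the point $R(y_r)$ and take expectations. Since $V\ge u(o)$, this gives $\sum_eo(e)F(\chi_e|y_r)\ge\delta D_r$. Hence

$$\mathrm{bal}_r\bigl(F(\cdot\,|y_{r-1})\bigr)\le D_{r-1}-(1+\sigma_r)D_r.$$

Multiply by $\ell_r$ and sum over $r$. The right side telescopes to $\ell_1u(o)-D_p=F(y_p)-\alpha u(o)$. Together with (8) and (11), this yields

$$\mathbb E\bigl[u(R(y_p))-v(R(y_p))\bigr]\ge(\alpha-\varepsilon)u(o)-\sum_q(\beta_q+\varepsilon)v_q(o).$$

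*Rounding.* View the left side as a multilinear function of the probabilities of the individual tickets. Its mixed second derivatives are nonpositive, because $u-v$ is DR-submodular. It is therefore convex along any line that raises one probability and lowers another.

While two probabilities are fractional, move along such a line that preserves the expected weight, to its better endpoint. When at most one fractional probability remains, round it to the better of 0 and 1. The expected profit never decreases.

The resulting vector has integer weight less than $sK+\max_e\omega(e)\le K+1$, so it respects the budget. Truncating it at $b$ preserves its gain and does not raise its cost. Step 4 returns a team at least this profitable. ∎

## 4. Matching lower bounds

Fix $p$, $d$, an integer $N=1/\eta$, numbers $C_1,\dots,C_d\ge0$ and a small $\varepsilon>0$. With unit weights, Theorem 1 guarantees the following profits, up to an arbitrarily small error, against an $\eta$-spread team with $u(o)=1$ and $v_q(o)\le C_q$:

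$$\begin{aligned}
\text{(a) } p=1:&\qquad \Pi=\max_{0\le s\le1}\Bigl\{\frac{s}{1+s}-\sum_q\beta_q^{(1)}(s)C_q\Bigr\};\\
\text{(b) } d=2:&\qquad \Pi=\max_{|\sigma|\le1}\bigl\{\alpha(\sigma)-|\sigma|C_1-(Z(\sigma)+\eta|\sigma|)C_2\bigr\};\\
\text{(c) many passes}:&\qquad \Pi=\max_{0\le s\le1}\Bigl\{1-e^{-s}-\sum_q\beta_q^{(\infty)}(s)C_q\Bigr\}.
\end{aligned}\tag{12}$$

We show that small memory cannot beat $\Pi$. In case (c) this holds for every fixed $p$. We first choose the loads in a continuous model and then build the stream.

A *type* is a triple $(q,\gamma,C)$ with $q\in[d]$, $\gamma\in[0,1/q)^p$ and $C\ge0$. For $\xi$ uniform on $(0,1]^p$, its *profile* is

$$h(\xi)=\prod_r(1-q\gamma_r)^{1/q}\xi_r^{-\gamma_r},$$

so that $\mathbb Eh^q=1$. With $\xi'$ an independent copy of $\xi$, define

$$(\mathcal H_rf)(\xi)=\int_{\xi_r}^1\mathbb E_{\xi'}f(\xi_1,\dots,\xi_{r-1},t,\xi'_{r+1},\dots,\xi'_p)\,\frac{dt}{t},$$

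$$Q(\sigma)=\mathbb E\sum_{\pi\in\mathcal P_q}\prod_{B\in\pi}\Bigl(\eta^{|B|-1}\sum_r\sigma_r\mathcal H_r(h^{|B|})\Bigr).$$

Fubini's theorem gives $\mathbb E\mathcal H_rf=\mathbb Ef$. Since $\mathcal H_r(h^i)=O(h^i\ln(1/\xi_r))$ for $i\le q$, the function $Q$ is a polynomial with finite nonnegative coefficients.

**Lemma 4:** In each case of (12), there is a finite list of types whose values $C$ in degree $q$ sum to $C_q$, such that

$$G(\sigma)=\alpha(\sigma)-\sum_{\text{types}}C\,Q(\sigma)$$

is concave on $\mathbb R_+^p$ and $\max_{|\sigma|\le1}G(\sigma)\le\Pi+\varepsilon$.

**Proof:** (a) Take one type for each degree. For $p=1$ and $\gamma>0$,

$$\mathcal H_1(h^i)=h^i\,\frac{1-\xi^{i\gamma}}{i\gamma}.$$

As $\gamma\uparrow1/q$, the probability density $h^q$ concentrates at 0. Hence $\mathbb E\prod_B\mathcal H_1(h^{|B|})$ tends to $\prod_Bq/|B|$. The coefficients of $Q$ therefore tend to those of $\beta_q^{(1)}$. As a polynomial in one variable with nonnegative coefficients, $Q$ is convex on $\mathbb R_+$.

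(b) A type of degree 1 has $Q(\sigma)=|\sigma|$. A type of degree 2 has

$$Q(\sigma)=\mathbb E\Bigl(\sum_r\sigma_r\mathcal H_rh\Bigr)^2+\eta|\sigma|,$$

which is convex. Take $\gamma_r\in(0,1/2)$ and put $t_r=\gamma_r/(1-\gamma_r)\in(0,1)$. The variables $X_r=\prod_{i\le r}(1-\gamma_i)\xi_i^{-\gamma_i}$ form a martingale, and $h=X_p/\sqrt{\mathbb EX_p^2}$. Put

$$A_r=\mathcal H_rX_p=X_{r-1}(1-\gamma_r)(\xi_r^{-\gamma_r}-1)/\gamma_r.$$

Using $\mathbb E\xi_r^{-a}=1/(1-a)$, we find $\mathbb E[A_r\mid\xi_1,\dots,\xi_{r-1}]=X_{r-1}$ and

$$\mathbb EX_{r-1}^2=(1-t_r^2)\,\mathbb EX_r^2,\qquad \mathbb EA_rX_r=(1+t_r)\,\mathbb EX_r^2,\qquad \mathbb EA_r^2=2\,\mathbb EA_rX_r.$$

For $i>r$, conditioning gives $\mathbb EA_rA_i=\mathbb EA_rX_r$. Consequently

$$\mathbb E\Bigl(\sum_r\sigma_r\mathcal H_rh\Bigr)^2=\sum_r2(1+t_r)w_r\prod_{i>r}(1-t_i^2).$$

By (4), the maximum of this expression over a sufficiently fine finite grid of vectors $t$ approximates $Z(\sigma)$ uniformly on $|\sigma|\le1$. The function $G$ is concave in $\sigma$ and affine in the way $C_2$ is divided among the grid points. The minimax theorem supplies the required division.

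(c) Take one type for each degree, with $\gamma=0$. Then $Q(\sigma)=\mathbb E\,\beta_q^{(\infty)}\bigl(\sum_r\sigma_r\ln(1/\xi_r)\bigr)$. This function is convex, and by Jensen's inequality it is at least $\beta_q^{(\infty)}(|\sigma|)$. Finally, $\alpha(\sigma)\le1-e^{-|\sigma|}$. ∎

We now build a random instance from these types. The integers $L$, $H$ and $m$ will be chosen in that order, independently of the stream length.

**Groups.** A group is a string $g=(g^1,\dots,g^H,g',g'')$, with blocks $g^k\in[L]^p$ and two last digits $g'\in[m]$ and $g''\in[N]$. Groups arrive in decreasing lexicographic order. The budget $K$ is the number of groups. All weights and box bounds equal 1.

**Features.** For each *stage* $k\in[H]$, create $n'$ skills and $n'$ resources of each type. Call all of these *features*. Each feature gets an independent, uniformly random group as its hidden *label*.

For a feature of stage $k$ and $r\le p$, let $D_r(g)$ be the set of groups that agree with $g$ before digit $r$ of block $k$, and whose digit in that position is at most $g^k_r$. For a skill, let $D_{p+1}(g)=\{g\}$. For a resource, let $D_{p+1}(g)$ consist of the $N$ groups that agree with $g$ except possibly in the last digit. Then

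$$D_1(g)\supseteq D_2(g)\supseteq\dots\supseteq D_{p+1}(g).$$

Let $T_r(g)$ be the set of features whose label lies in their own region $D_r(g)$. In group $g$, an *$r$-thinning* of a set of features keeps each one independently with probability $|D_{r+1}(g)|/|D_r(g)|$.

**Candidates.** The candidates of group $g$ are the leaves of a complete $n_0$-ary tree of depth $p$. They arrive from left to right and are named by their positions. In each group, independently choose a uniformly random path from the root to a leaf.

The path node at depth $r$, for $0\le r\le p$, holds the set $T_{r+1}(g)$. Every other node at depth $r$ holds an independent $r$-thinning of its parent's set. A candidate has the skills that it holds. On each resource that it holds, of type $(q,\gamma,C)$ and stage $k$, it puts the load

$$\eta\,h(g^k/L)\Bigl(\frac{(1-\varepsilon)C}{Hn'}\Bigr)^{1/q}.$$

The leaves at the ends of the paths are *planted*, and they form a team $o$. Every skill is held by a planted candidate, so $u(o)=1$. Every resource is loaded equally by exactly $N$ planted candidates, so $o$ is $\eta$-spread.

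**Lemma 5:** A $p$-pass algorithm with $M$ bits outputs a team containing a planted candidate with probability at most $pK\sqrt{M/n_0}+K/n_0$.

**Proof:** Order the pairs $(r,g)$ with $r\le p$ first by $r$ and then by the arrival of $g$. If $(r_0,g_0)$ precedes $(r,g)$, then for each feature, $D_{r_0}(g_0)$ either contains $D_r(g)$ or is disjoint from it. For $r_0<r$, this holds because membership in $D_{r_0}(g_0)$ depends on digits that are constant on $D_r(g)$. For $r_0=r$, it follows from the decreasing arrival order.

Condition on all the sets $T_{r_0}(g_0)$ up to and including $T_r(g)$. The features in $T_r(g)$ still have independent labels, uniform on $D_r(g)$. So $T_{r+1}(g)$ is an $r$-thinning of $T_r(g)$.

Call a subtree *ordinary* if it is generated from its parent's set by thinnings alone. Repeating the argument down the path gives the following fact.

> (∗) Given all sets up to and including $T_r(g)$, the path child of the node holding $T_r(g)$ has a uniformly random index. Independently of that index, its subtree has the law of an ordinary subtree.

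For $r\in[p]$, define Game $r$ as follows. There is one player for each group. All sets $T_{r_0}(g)$ with $r_0<r$ are public. Player $g$ privately sees the subtree rooted at its path node of depth $r-1$, but is not told how the path continues. Shared and private coins are allowed.

The game has $p-r+1$ rounds. In each round, the players write $M$-bit messages on a blackboard in arrival order. At the end, at most $K$ guesses $(g,i)$ are computed from the blackboard, the public sets and the shared coins. The players win if some guess gives the index of the last edge of the path of $g$.

The streaming algorithm yields a strategy for Game 1, with its states as the messages. This strategy wins whenever the output contains a planted candidate.

Consider a strategy for Game $r$, and fix its coins without lowering its winning probability. Player $g$ sees $T_r(g)$ and $n_0$ child subtrees. Let $I_g$ be the index of the path child and $Y_g$ its subtree. Let $\mathcal Z$ consist of all labels, all paths and all $Y_g$. Given $\mathcal Z$, the remaining child subtrees are ordinary and independent.

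Call a first-round message *blind* if it is computed from $n_0$ freshly drawn ordinary subtrees instead of the true ones. Make the first-round messages blind one at a time, in arrival order.

When the turn of $g$ comes, the earlier messages are already blind. They depend only on sets preceding $T_r(g)$ and on independent randomness. Condition on these messages and on the sets up to $T_r(g)$. By (∗), the player's child subtrees $Y^{(1)},\dots,Y^{(n_0)}$ are independent and ordinary, and $I_g$ is uniform and independent of them. Independence gives

$$\sum_iI(\text{message};Y^{(i)})\le M.$$

The law of the true message given $\mathcal Z$ is its law given $I_g$ and $Y^{(I_g)}$. The blind message has the law of the true one without this ext conditioning. By Pinsker's and Jensen's inequalities, their expected total variation distance is at most $\sqrt{M/n_0}$. Later messages are generated by the same rules in both experiments. Hence making the whole round blind changes the joint law of $\mathcal Z$ and that round by at most $K\sqrt{M/n_0}$.

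If $r=p$, the blind round and the public sets are independent of the indices $I_g$. The winning probability is therefore at most $K/n_0+K\sqrt{M/n_0}$.

If $r<p$, we obtain a strategy for Game $r+1$. Its players know every $T_r(g)$, so they can draw the indices $I_g$ and a blind first round with shared coins. Player $g$ places its input at index $I_g$. It privately draws the other subtrees as ordinary ones, conditioned on reproducing its first message, and draws them arbitrarily if this is impossible. The players then run the remaining rounds.

In the true game, each message constrains only its author's subtrees. So, given $\mathcal Z$ and the first round, the other subtrees have exactly the product law just described. The winning probability thus falls by at most $K\sqrt{M/n_0}$. Summing over the games proves the lemma. ∎

It remains to bound the profit of teams that avoid the planted candidates. Such a team could distribute its members unevenly among the groups. The stages make this useless, because a distribution can be far from locally uniform at only a few scales.

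**Lemma 6:** The integers $L,H,m$ can be chosen so that, for all $n_0$ and $n'$ and all fixed paths, every fixed team without planted candidates has expected profit at most $\Pi+8\varepsilon$.

**Proof:** By Lemma 4 and Lagrangian duality, there is $\lambda\ge0$ such that

$$\lambda+P^*\le\Pi+\varepsilon,\qquad\text{where } P^*=\sup_{\sigma\ge0}\{G(\sigma)-\lambda|\sigma|\}\ge0.$$

Increase $\lambda$ by $\varepsilon$ and redefine $P^*$ accordingly. Then $\lambda>0$ and $\lambda+P^*\le\Pi+2\varepsilon$.

*Reduction to independent candidates.* A candidate has *level* $r\in[p]$ if its branch shares exactly $r-1$ edges with the path of its group $g$. Given the label of a feature, this candidate holds the feature with probability $|D_{p+1}(g)|/|D_r(g)|$ if the label lies in $D_r(g)$, and with probability 0 otherwise.

Given the label, the holding indicators are increasing functions of independent coins. Harris's inequality states that two increasing events in a product space are nonnegatively correlated, and likewise two decreasing events (Harris, 1960). Making the indicators independent therefore cannot lower the chance that a skill is covered. It also cannot raise the expectation of any product of indicators, and so cannot raise the expected cost. We may thus assume that the indicators are independent given the label.

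*The local profit.* For a string $w$ of blocks, let $y_r(w)$ be the number of level-$r$ members in groups beginning with $w$, divided by the number of such groups. Fix a stage $k$ and a string $w$ of $k-1$ blocks. Consider the array $y=(y_r(wi))$, indexed by $r\in[p]$ and $i\in[L]^p$. Put

$$\|y\|=\sum_r\operatorname{avg}_iy_r(wi).$$

Take the expected profit from the stage-$k$ features, with each label conditioned to begin with $w$, and multiply it by $H$. Subtract $\lambda\|y\|$, and call the result the *local value*. For each $k$, the average of $\|y\|$ over $w$ is the team size divided by $K$. So the expected profit is at most $\lambda$ plus the average local value over $k$ and $w$.

Outside the compact set $\mathcal Y=\{y\ge0:\lambda\|y\|\le1\}$, the local value is negative. To describe it inside $\mathcal Y$, define for $j\in[L]^p$

$$(\mathcal H_r^Lf)(j)=\sum_{i:\ i_{<r}=j_{<r},\ i_r\ge j_r}\frac{f(i)}{i_rL^{p-r}}.$$

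Here we regard $y_r$ as the function $i\mapsto y_r(wi)$, and a profile $h$ as the function $i\mapsto h(i/L)$.

Suppose that a label begins with $wj$. For a skill, the holding probabilities of the members sum to $\sum_r\mathcal H_r^Ly_r(j)$. For a resource, the holding probabilities weighted by $(\eta h)^a$ sum to $\eta^{a-1}\sum_r\mathcal H_r^L(y_rh^a)(j)$.

Each probability is at most $1/m$, and their sum is bounded on $\mathcal Y$. Hence replacing $\prod(1-\text{probability})$ by an exponential causes an error $O(1/m)$. So does allowing different blocks to use the same member in the partition expansion of a moment. Uniformly on $\mathcal Y$, the local value is therefore within $O(1/m)$ of

$$P(y)=\operatorname{avg}_j\Bigl[1-e^{-\sum_r\mathcal H_r^Ly_r}-(1-\varepsilon)\sum_{\text{types}}C\sum_{\pi\in\mathcal P_q}\prod_{B\in\pi}\Bigl(\eta^{|B|-1}\sum_r\mathcal H_r^L(y_rh^{|B|})\Bigr)\Bigr]-\lambda\|y\|.$$

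*Constant arrays.* Suppose that $y_r\equiv\sigma_r$ for every $r$. We have $\mathcal H_r^L1(j)=\sum_{a=j_r}^L1/a$, which is at most $\ln(L/(j_r-1))$ for $j_r\ge2$. Comparison with an integral gives

$$\operatorname{avg}_{j_r}e^{-\sigma_r\mathcal H_r^L1}\ge\frac1{1+\sigma_r}-\frac1L.$$

So the gain term of $P$ is at most $\alpha(\sigma)+p/L$.

With $j=\lceil L\xi\rceil$, the Riemann sums $\mathcal H_r^L(h^a)(j)$ converge to $\mathcal H_r(h^a)(\xi)$ for each $a\le q$. By Fatou's lemma, for large $L$ each coefficient of the discrete cost polynomial is at least $1-\varepsilon$ times the corresponding coefficient of $Q$. Fix such an $L$ with $p/L\le\varepsilon$. Since $\alpha\le1$, every constant array satisfies

$$P(y)\le(1-\varepsilon)^2\bigl(G(\sigma)-\lambda|\sigma|\bigr)+3\varepsilon\le P^*+3\varepsilon.$$

*Arbitrary arrays.* Define

$$\Psi(y)=\sum_r\Bigl(\operatorname{avg}_ie^{-y_r(wi)}-e^{-\operatorname{avg}_iy_r(wi)}\Bigr).$$

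This function is continuous and nonnegative, and it vanishes only on constant arrays. The compact set $\{y\in\mathcal Y:P(y)\ge P^*+4\varepsilon\}$ contains no constant array, so $\Psi$ is bounded away from zero on it. Since $P\le1$, there is a constant $\Lambda$, independent of $H$ and $m$, with

$$P(y)\le P^*+4\varepsilon+\Lambda\Psi(y)\qquad\text{for all }y\in\mathcal Y.$$

Choose $H\ge\Lambda p/\varepsilon$, and choose $m$ so that the error $O(1/m)$ is at most $\varepsilon$. Every local value is then at most $P^*+5\varepsilon+\Lambda\Psi(y)$.

Let $e_k\in[0,p]$ be the average of $\sum_re^{-y_r(w)}$ over strings $w$ of $k$ blocks. Because $\operatorname{avg}_iy_r(wi)=y_r(w)$, the average of $\Psi$ in stage $k$ equals $e_k-e_{k-1}$. These differences sum to at most $p$. The expected profit is thus at most

$$\lambda+P^*+5\varepsilon+\Lambda p/H\le\Pi+8\varepsilon.\qquad∎$$

**Theorem 2:** Fix $p$, $d$, an integer $1/\eta$, numbers $C_1,\dots,C_d\ge0$ and $\varepsilon>0$. Let $\Pi$ be given by (12a) if $p=1$, by (12b) if $d=2$, or by (12c) for any $p$ and $d$. There are $K$ and $c>0$ for which the following holds for all large $n$.

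For every randomized $p$-pass algorithm with at most $cn^{1/p}$ bits, there is a coverage instance such that:

- it has at most $n$ candidates, unit weights and box bounds, budget $K$, and $O(\log n)$ skills and resources;
- some $\eta$-spread team $o$ has $u(o)=1$ and $v_q(o)\le C_q$ for all $q$;
- the expected profit of the algorithm is at most $\Pi+\varepsilon$.

**Proof:** Use the random instance with $n_0=\lfloor(n/K)^{1/p}\rfloor$. Since $h$ is nonincreasing, $\operatorname{avg}_jh(j/L)^q\le\mathbb Eh^q=1$. Hence $\mathbb Ev_q(o)\le(1-\varepsilon)C_q$.

Given the paths, the profit of a fixed team is a sum of independent terms, one for each feature, each of size $O(1/n')$. The same is true of $v_q(o)$. There are at most $(n+1)^K$ teams. By Hoeffding's inequality and Lemma 6, some $n'=O(\log n)$ makes the following event have probability at least $1/2$: all $v_q(o)\le C_q$, and every team without planted candidates has profit at most $\Pi+9\varepsilon$.

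For small $c$ and large $n$, Lemma 5 bounds the probability of outputting a planted candidate by $\varepsilon$. So on some instance in the event above, this probability is at most $2\varepsilon$. Profits never exceed 1 and $\Pi\ge0$, so the expected profit on that instance is at most $\Pi+11\varepsilon$. Rescaling $\varepsilon$ completes the proof. ∎

On these instances $K$ is constant and a candidate takes $O(\log n)$ bits. Algorithm 2 therefore approaches $\Pi$ with $O(\log n)$ bits, while exceeding $\Pi$ by a constant takes $\Omega(n^{1/p})$ bits.

**Corollary 1:** Let $v=v_q$ for a fixed $q\ge2$, let $1/\eta\ge2$ be an integer, and let all weights be at most $K/2$. Let $s^*$ be the positive solution of $\beta_q^{(1)}(s)=s/(1+s)$, and put $\rho=s^*/(1+s^*)$.

For every fixed $\varepsilon>0$, one pass with $K^{O(1)}$ stored candidates earns at least $\rho-\varepsilon$ times the profit of the best $\eta$-spread team. Guaranteeing $\rho+\varepsilon$ in expectation requires $\Omega(n)$ bits. For $q=2$, the ratio $\rho$ tends to $3-2\sqrt2$ as $\eta\to0$.

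**Proof:** Write $\alpha(s)=s/(1+s)$ and $\beta=\beta_q^{(1)}$. The function $\alpha-\beta$ is strictly concave. It vanishes at 0, has slope $1-\eta^{q-1}>0$ there, and is negative at $1/q$. So $s^*$ exists, is unique and is less than $1/2$.

Apply Theorem 1(a) with $s$ slightly below $s^*$ and with accuracy smaller than $(\alpha(s)-\beta(s))/2$. The cost coefficient in (2) is then below the gain coefficient, which gives the ratio $\rho-\varepsilon$.

For the lower bound, take $C_q=\alpha'(s^*)/\beta'(s^*)\in(0,1)$ and set the other $C$'s to zero. The maximum in (12a) is attained at $s^*$ and equals $\rho(1-C_q)$. The team $o$ of Theorem 2 has profit at least $1-C_q$, so that theorem applies with any error below $\varepsilon(1-C_q)$.

For $q=2$, the equation for $s^*$ is $(4s+\eta)(1+s)=1$. Its positive root tends to $(\sqrt2-1)/2$, which gives the stated limit. ∎

## 5. Conclusions

For congestion costs of fixed degree and unit weights, we have determined the optimal small-memory trade-off between gain and cost in one pass and in the limit of many passes. For degree at most two, we have determined it for every fixed number of passes. The guarantees with parameter $s$ also hold for integer weights up to $(1-s)K+1$, and the lower bounds count bits on explicit instances.

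Congestion also changes what can be approximated. Under the assumptions of Corollary 1, the profit itself has a constant approximation ratio against teams that share each load among several members.

## 6. Research limitations and future work

First, for degree at least three and a fixed $p\ge2$, our arguments do not identify the exact trade-off. Second, the exponent of $K$ in the memory bound grows with $p$ and $1/\varepsilon$, and Algorithm 2 uses exact expectations and exhaustive search. It establishes what memory permits, and we have not tested it experimentally. Near-linear memory and fast updates would be the next steps. Third, Theorem 1 excludes weights above $(1-s)K+1$. Finally, our quadratic costs arise from shared resources. General pairwise costs, such as distances in a social network, are outside the model.
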